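# An Information Bound without Smoothness, and Its Converse, for Robust Estimation in Compact Nonatomic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model is fitted to $n$ independent observations whose common distribution lies within Hellinger distance $bn^{-1/2}$ of it. The loss is $n$ times the squared Hellinger distance between the fitted and actual distributions. For smooth $k$-parameter models, the classical asymptotic lower bound on minimax risk is $b^2+k/4$. We assume only that the model is Hellinger compact and dominated by a nonatomic measure, and that estimators take values in the model. The bound then persists with $k$ equal to the topological dimension, up to an error which vanishes as $b\to\infty$. At $b=0$ it can fail. Conversely, if the limiting minimax risk is $b^2+o(b)$, then the model is locally asymptotically normal and locally asymptotically convex, and that risk equals $b^2+k/4$ for every $b$. For models of finite metric dimension, the excess of the limiting minimax risk over $b^2$ is exactly $k/4$, or of order $b$, or of order $b^2$. Two explicit conditions decide which case occurs.

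*Key words and phrases.* Robust estimation, Hellinger distance, asymptotic minimax bounds, local asymptotic normality, topological dimension.

## 1. Introduction

Beran (1980) proposed judging an estimator by the Hellinger distance between the distribution it fits and the distribution which produced the data. He obtained an asymptotic lower bound for the resulting minimax risk near a smooth $k$-parameter model. For $n$ times squared Hellinger distance, the bound is

$$b^2+k/4, \tag{1.1}$$

where $bn^{-1/2}$ bounds the distance from the actual distribution to the model. The first term is the error of the best fit. The second is the cost of finding that fit.

Neither this loss nor the value (1.1) involves a parametrization, a derivative, or Fisher information. Both make sense for any set of probabilities that has a dimension. This raises two questions.

(i) Is (1.1) a lower bound for models which are not smooth?

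(ii) Which models attain it?

We answer both for compact nonatomic models. Theorem 1 shows that the bound is topological: it holds, to any prescribed accuracy, once $b$ exceeds a constant depending only on that accuracy and on $k$. Some contamination is needed, since there are models of arbitrarily large dimension whose uncontaminated minimax risk is at most 6. Theorem 2 shows that a model either attains (1.1) exactly or misses it by an amount growing at least linearly in $b$. Attainment forces local asymptotic normality. Thus the usual hypothesis of the asymptotic minimax theorem can be deduced from the performance of a robust estimator.

Earlier work falls into three groups. The exact bounds of Hájek (1972) and Le Cam (1972) start from a given limit experiment. Their robust versions assume local asymptotic normality or differentiability; see Beran (1980, 1981), Millar (1981), Rieder (1994) and Andrews, Li and Shang (2026). For irregular models, Ibragimov and Has'minskii (1981) treat particular singularities, and Takatsu and Kuchibhotla (2024) give lower bounds for estimating functionals.

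A second group dispenses with smoothness. For models of finite metric dimension, the methods of Le Cam (1973), Birgé (2006), Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018) give risk at most $M(1+b^2)$, with a constant $M>1$. Bousquet, Kane and Moran (2019) for variation distance, and Modak, Balakrishnan and Suresh (2025) for Hellinger distance, construct two-point models in which the factor multiplying the approximation error must exceed one. We use their device of perturbations too fine for the sample to detect. Theorem 2 identifies the compact nonatomic models for which the local factor is one.

Third, the role of convexity in least squares learning was studied by Lee, Bartlett and Williamson (1998), Mendelson and Williamson (2002) and Mendelson (2008). From that work we take the idea that a point with two best approximations is hard to handle. The passage from local estimates to topological dimension uses a theorem conjectured by Guth and proved by Liokumovich, Lishak, Nabutovsky and Rotman (2022) and Papasoglu (2020).

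## 2. The main results

Let $\bar H$ be the Hilbert space of square roots of measures on $(\mathscr X,\mathscr A)$, as in Beran (1980). Write $d$ for distance in $\bar H$, and identify a probability $Q$ with $(dQ)^{1/2}$. Thus $d(P,Q)$ is Hellinger distance, with maximum value $\sqrt2$. For a probability $\mu$, regard $L_2(\mu)$ as a subspace of $\bar H$. A *root density* is a nonnegative unit vector $x\in L_2(\mu)$. The corresponding probability is $P_x$, and $E_x$ denotes expectation under $P_x^n$.

**Assumption 1.** The model $S$ is a nonempty compact set of root densities with respect to a nonatomic probability $\mu$.

This assumption is in force throughout. Estimators $T$ are based on $n$ independent observations, take values in $S$, and may be randomized. For $b\ge0$, let

$$B_n(b)=\{Q: n\,d^2(Q,S)\le b^2\},$$

where $Q$ ranges over all probabilities on $(\mathscr X,\mathscr A)$. Define

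$$R_n(b)=\inf_T\sup_{Q\in B_n(b)}nE_{Q^n}d^2(T,Q),\qquad R(b)=\limsup_{n\to\infty}R_n(b). \tag{2.1}$$

Let $\dim S$ be the covering dimension of $S$. It is at least $k$ whenever $S$ contains a continuous one-to-one image of $[0,1]^k$. The *Urysohn width* $U_{k-1}(S)$ is the infimum of those $\delta$ for which $S$ maps continuously to a $(k-1)$-dimensional simplicial complex with all fibers of diameter at most $\delta$. By Alexandroff's theorem, $U_{k-1}(S)>0$ if and only if $\dim S\ge k$.

**Theorem 1.** *For every integer $k\ge1$ and every $\epsilon>0$ there is a constant $b_0=b_0(k,\epsilon)$ such that, for every model satisfying Assumption 1,*

$$R_n(b)\ge b^2+k/4-\epsilon \tag{2.2}$$

*whenever $b_0\le b\le\sqrt n/b_0$ and $U_{k-1}(S)>b_0/\sqrt n$. In particular, if $\dim S\ge k$ and $b\ge b_0$, then (2.2) holds for all sufficiently large $n$.*

To describe when the bound is attained, put

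$$\nu(\delta,\epsilon)=\max\{\|(a-(1+\epsilon)a')_+\|: a,a'\in S,\ \|a-a'\|\le\delta\},$$

$$\kappa(\delta)=\sup\{d(x,S): x\in\operatorname{conv}A,\ A\subset S,\ \operatorname{diam}A\le\delta\}.$$

Consider the following conditions.

(G) For every $\epsilon>0$, $\nu(\delta,\epsilon)=o(\delta)$ as $\delta\to0$.

(C) $\kappa(\delta)=o(\delta)$ as $\delta\to0$.

(D) For some $N$ and every $\delta>0$, no ball of radius $\delta$ in $S$ contains more than $N$ points at mutual distances at least $\delta/2$.

Condition (G) is a Lindeberg condition, of the kind used by Le Cam (1986) to obtain Gaussian limit experiments. Condition (C) says that small pieces of $S$ are nearly convex. Condition (D) is finiteness of the metric dimension. It implies that a $\delta$-separated subset of a ball of radius $t\delta$, $t\ge1$, has at most $Mt^\omega$ points, for some constants $M,\omega$. Hence it implies that the Hausdorff dimension, and therefore $\dim S$, is finite.

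**Theorem 2.** *Under Assumption 1, exactly one of the following cases occurs. The conclusions hold for all $b\ge0$, with positive constants $c,M$ depending only on $S$.*

(a) *Conditions* (G), (C), (D) *hold. Then $\lim_nR_n(b)=b^2+(\dim S)/4$.*

(b) *Conditions* (G), (D) *hold and* (C) *fails. Then $cb-1\le R(b)-b^2\le M(1+b)$.*

(c) *Condition* (G) *fails. Then $R(b)\ge(1+c)b^2$. If* (D) *holds, then also $R(b)\le M(1+b^2)$.*

(d) *Condition* (G) *holds and* (D) *fails. Then $R(b)=\infty$.*

The upper bound in (c) is the known bound of Le Cam and Birgé. The theorem shows that $R(b)/b^2\to1$ as $b\to\infty$ if and only if (G) and (D) hold. It also shows that $\sup_b4(R(b)-b^2)$ is either infinite or the integer $\dim S$.

**Corollary.** *Suppose that Assumption 1 holds and that $R(b)=b^2+o(b)$ as $b\to\infty$. Then $k=\dim S$ is finite,* (C) *holds, and $R_n(b)\to b^2+k/4$ for every $b$. Moreover, $S$ is locally asymptotically normal along every sequence $a_n\in S$, in the following sense.*

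*There are functions $\psi_n$ with values in $\mathbb R^{j_n}$, $j_n\le k$, which have mean zero and identity covariance under $P_{a_n}$ and satisfy $\sup|\psi_n|=o(\sqrt n)$. Whenever $a_n'\in S$ and $\sqrt n\|a_n'-a_n\|$ is bounded,*

$$\log\frac{dP_{a_n'}^n}{dP_{a_n}^n}=t_n\cdot n^{-1/2}\sum_{i=1}^n\psi_n(X_i)-\frac{|t_n|^2}2+o_p(1) \tag{2.3}$$

*under $P_{a_n}^n$, where $t_n=2\sqrt n\int(a_n'-a_n)\psi_na_n\,d\mu$.*

In case (a), one estimator sequence serves for all radii and for unbounded losses.

**Theorem 3.** *Suppose that Assumption 1 and* (G), (C), (D) *hold, and let $k=\dim S$. There is a sequence of estimators $T_n$ such that, for every $b\ge0$ and every continuous nondecreasing $\ell\ge0$ of at most polynomial growth,*

$$\lim_n\inf_T\sup_{Q\in B_n(b)}E_{Q^n}\ell(nd^2(T,Q))=\lim_n\sup_{Q\in B_n(b)}E_{Q^n}\ell(nd^2(T_n,Q))=E\,\ell(b^2+\chi_k^2/4). \tag{2.4}$$

The squared Hellinger distance between $T^n$ and $Q^n$ is $2-2\exp(-nd^2(T,Q)/2)+O(n^{-1})$, uniformly. For continuous loss functions of this distance, (2.4) therefore gives Beran's constant $K_0(b)$, over full Hellinger neighborhoods of the whole model.

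His Example 4 uses the unbounded loss $-2n\log(1-d^2/2)$. If no two members of $S$ are mutually singular, this equals $nd^2+O(nd^4)$ uniformly over $B_n(b)$. Its minimax risk then also tends to $b^2+k/4$.

Calculations for the following examples are given in Section 4.

*Example 1.* Let $\theta\mapsto a_\theta$ be one-to-one and continuously differentiable in $L_2(\mu)$ on an open subset of $\mathbb R^m$, with nonsingular Fisher information. Restrict $\theta$ to a compact set $\Theta$. Then (G) and (D) hold, and (C) holds if and only if $\Theta$ satisfies the same condition in $\mathbb R^m$. Convex sets and $C^1$ submanifolds belong to case (a). A normal mean in the unit ball with at most $s$ nonzero coordinates, $1\le s<m$, belongs to case (b).

*Example 2.* Consider location families with $\theta\in[0,1]$. The density proportional to $\exp(-|x|^\alpha)$ belongs to case (a) for $1/2\le\alpha\le1$, and to case (b) for $0<\alpha<1/2$. The gamma density with shape $\alpha$ belongs to case (a) for $\alpha\ge2$, and to case (c) for $0<\alpha<2$. At both critical values the Fisher information is infinite, yet the limiting risk is $b^2+1/4$.

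*Example 3.* Let $\theta\in[0,1]^k$. An observation is a pair $(J,X)$, where $J=j$ with probability $2^{-j}$, $j\ge1$. Given $J=j$, the vector $X$ is uniform on $\theta+[0,(4k)^{-j}]^k$. This model has dimension $k$, but $R_n(0)\le6$ for all $n$ and $k$. For $k\ge25$, the uncontaminated risk is thus below the classical bound.

Example 3 explains why contamination matters in Theorem 1. An irregular model can beat the classical bound by placing much of its information in rare observations. A small departure from the model removes those observations.

The results have four limitations. The constant $b_0$ is not explicit. The risk and the conditions are uniform over $S$, so one bad region determines the case. Estimators are confined to $S$, although the lower bound in Theorem 2(c) is proved without using this. Finally, nonatomicity cannot be dropped from Theorem 2: the set of all probabilities on a two-point sample space violates (G) and has bounded $R$. The theorems apply to a discrete model once an independent uniform variable is adjoined to each observation.

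## 3. Ancillary results

Propositions 1 and 2 show that small excess risk limits both $\nu$ and $\kappa$. Proposition 3 relates convex hulls to topological dimension. Propositions 4 and 5 supply Gaussian approximations and a preliminary estimator.

For $s\in L_2(\mu)$, put

$$\rho(s)=\max_{a\in S}\langle a,s\rangle,\qquad r(T,s)=2\rho(s)-2\langle T,s\rangle=\|T-s\|^2-d^2(s,S).$$

Both functions are positively homogeneous in $s$. Fix $b\le\sqrt n$ and write $\Gamma=R_n(b)-b^2$. Call $(x,s)$ an *$(n,b)$-pair* if $x$ is a root density, $0\le s\le x$, and $\rho(s)\ge1-b^2/(2n)$. In particular, $(x,x)$ is such a pair when $P_x\in B_n(b)$.

**Proposition 1.** *For every $(n,b)$-pair $(x,s)$ there is $\lambda\in[1-b^2/(2n),1]$ such that, for every estimator $T$ and every continuous $\ell$,*

$$\sup_{Q\in B_n(b)}E_{Q^n}\ell(nd^2(T,Q))\ge E_x\,\ell(b^2+\lambda n\,r(T,s)). \tag{3.1}$$

*Consequently $\Gamma\ge0$ and, with the supremum taken over $(n,b)$-pairs,*

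$$\Gamma\ge\Big(1-\frac{b^2}{2n}\Big)\inf_T\sup_{(x,s)}nE_x\,r(T,s). \tag{3.2}$$

**Proof.** Put $\lambda=(1-b^2/(2n))/\rho(s)$ and $\alpha=1-\lambda^2\|s\|^2$. If $\alpha=0$, take $Q=P_x$.

Otherwise, let $G$ be the probability with density $(x^2-\lambda^2s^2)/\alpha$. Partition $\mathscr X$ into $N^2$ cells of equal $G$-probability. Choose cells $C_1,\dots,C_N$ independently and uniformly, and set

$$Q=\lambda^2s^2\mu+\frac\alpha N\sum_{i=1}^NG(\cdot\mid C_i).$$

The root density of $Q$ is at least $\lambda s$, so $Q\in B_n(b)$.

Generate a sample from $Q$ as follows. With probability $\alpha$, an observation receives a uniform label $i$ and is drawn from $G(\cdot\mid C_i)$. Otherwise it is drawn from the normalized first component. After averaging over the cells, this sample can be coupled with one from $P_x^n$ so that they agree unless a label repeats. A repetition has probability at most $n^2/N$.

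The components whose labels were used have total mass at most $n/N$. Let $A$ be the union of the $C_i$ with unused labels. Given the labels, these cells are independent of the sample. Hence the fitted probability $T(A)$ has expectation at most $1/N$. By the Cauchy–Schwarz inequality,

$$0\le\langle T,Q\rangle-\lambda\langle T,s\rangle\le(n/N)^{1/2}+T(A)^{1/2}.$$

As $N\to\infty$ with $n$ fixed, it follows that

$$nd^2(T,Q)=n(2-2\lambda\langle T,s\rangle)+o_p(1)=b^2+\lambda n\,r(T,s)+o_p(1).$$

Bounded convergence proves (3.1). ∎

**Proposition 2.** *Let $0<b\le\sqrt n$, $L>0$ and $0<\epsilon\le1$. Then*

$$\sqrt n\,\nu(L/\sqrt n,\epsilon)\le\max\Big\{7\sqrt\Gamma,\ \frac{2L^2}{b\sqrt\epsilon}\Big\}. \tag{3.3}$$

*If also $b\ge4L/\sqrt\epsilon$, then*

$$\sqrt n\,\kappa(L/\sqrt n)\le1+48\Gamma+\sqrt\epsilon\,L+\sqrt n\,\nu(4L/\sqrt{\epsilon n},\epsilon). \tag{3.4}$$

**Proof.** Put $\delta=L/\sqrt n$. Choose $a,a'$ attaining $\nu=\nu(\delta,\epsilon)$, and let $u=(a-(1+\epsilon)a')_+$. We may suppose that $\sqrt n\,\nu>2L^2/(b\sqrt\epsilon)$. Where $u>0$, we have $a-a'=u+\epsilon a'$. Therefore

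$$\nu\le\delta,\qquad\langle u,a-a'\rangle\ge\nu^2,\qquad\langle u,a'\rangle\le\nu\delta/\epsilon.$$

The function $y=a'+(\delta/\nu)^2u$ satisfies

$$0\le\|y\|^2-1\le3\delta^4/(\epsilon\nu^2)\le b^2/n\le1.$$

With $x=y/\|y\|$, both $(x,x)$ and $(x,a'/\|y\|)$ are thus $(n,b)$-pairs. Now $r(T,a')=\|T-a'\|^2$, while

$$r(T,y)\ge2\langle a-T,y\rangle\ge\delta^2(1-2\|T-a'\|/\nu).$$

If $E_x\|T-a'\|\le\nu/4$, then $E_xr(T,y)\ge\delta^2/2$. Otherwise $E_xr(T,a')\ge\nu^2/16$. By (3.2), $\Gamma\ge n\nu^2/(32\sqrt2)\ge n\nu^2/49$. This proves (3.3).

For (3.4), we first locate a nonnegative function with two well separated nearest points in $S$. The argument is a quantitative form of the convex analysis of Chebyshev sets; compare Asplund (1969).

Let $x=\sum\lambda_ia_i$ be a convex combination of points of $S$ at mutual distances at most $\delta$. For every $y$,

$$d^2(y,S)\le\sum\lambda_i\|y-a_i\|^2\le\|y-x\|^2+\delta^2. \tag{3.5}$$

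Since $d^2(y,S)=\|y\|^2+1-2\rho(y)$, the function

$$F(y)=d^2(y,S)-(1+\epsilon)\|y-x\|^2$$

is continuous and strongly concave. Let $y$ maximize it over the nonnegative cone of $L_2(\mu)$. From $F(y)\ge F(x)\ge0$ and (3.5),

$$\|y-x\|\le\delta/\sqrt\epsilon,\qquad d(y,S)\le\max_i\|y-a_i\|\le2\delta/\sqrt\epsilon. \tag{3.6}$$

Let $A$ be the compact set of points of $S$ nearest to $y$, and let $\Delta$ be its diameter. Fix $a^*\in A$ and put $w=(1+\epsilon)x-a^*$. The one-sided derivative of $\rho$ at $y$ in direction $h$ is $\max_{a\in A}\langle a,h\rangle$. Maximality of $y$ therefore gives

$$\langle w-\epsilon y,h\rangle\le\Delta\|h\|$$

for every direction $h$ pointing into the cone. One such direction is $h=w_+-\epsilon y$. For it, the left side is $\|h\|^2+\epsilon\langle w_-,y\rangle$, so $\|h\|\le\Delta$.

Observe that $x-a^*=h+\epsilon(y-x)-w_-$. Also $w_-\le\sum\lambda_i(a^*-(1+\epsilon)a_i)_+$, and $\|a^*-a_i\|\le4\delta/\sqrt\epsilon$ by (3.6). Hence

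$$d(x,S)\le\Delta+\sqrt\epsilon\,\delta+\nu(4\delta/\sqrt\epsilon,\epsilon). \tag{3.7}$$

It remains to show that $\sqrt n\Delta\le48\Gamma$ whenever $\sqrt n\Delta>1$. By (3.6), $d(y,S)\le b/(2\sqrt n)\le1/2$. The root density $z=y/\|y\|$ has the same nearest points as $y$, and $d(z,S)\le2d(y,S)\le b/\sqrt n$.

Choose $a^{(1)},a^{(2)}\in A$ at distance $\Delta$, and set

$$t=1/(2\sqrt n\Delta),\qquad y_i=(1-t)z+ta^{(i)},\qquad x_i=y_i/\|y_i\|.$$

The norms of $y_1,y_2$ are equal and lie in $[2^{-1/2},1]$. Moreover $\rho(y_i)=(1-t)\rho(z)+t$. Hence each $(x_i,x_i)$ is an $(n,b)$-pair, and

$$r(T,x_i)\ge r(T,y_i)\ge t\|T-a^{(i)}\|^2.$$

Thus $r(T,x_1)+r(T,x_2)\ge t\Delta^2/2$.

Since $n\|x_1-x_2\|^2\le1/2$, the product measures have affinity at least $3/4$. Their common mass is therefore at least $1-\sqrt7/4>1/3$. One of the two expectations $E_{x_i}r(T,x_i)$ is then at least $t\Delta^2/12$, and (3.2) gives $\Gamma\ge\sqrt n\Delta/48$. ∎

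The next proposition uses an elementary fact. Suppose $a_0,\dots,a_j$ lie in a ball of radius $\delta$, and each is at distance at least $\tau\delta$ from the affine span of its predecessors. Their simplex has volume at least $(\tau\delta)^j/j!$ and diameter at most $2\delta$. It therefore contains a $j$-dimensional disc of radius $c(j,\tau)\delta$, with $c(j,\tau)>0$.

**Proposition 3.** (a) *There is $c_k>0$, depending only on $k$, with the following property. If $U_{k-1}(S)>\delta$, then some subset of $S$ of diameter at most $2\delta$ has a $k$-dimensional disc of radius $c_k\delta$ in its convex hull.*

(b) *Assume* (C), *and let $\gamma>0$. Suppose that, for arbitrarily small $\delta$, some subset of $S$ of diameter at most $\delta$ has a $j$-dimensional disc of radius $\gamma\delta$ in its convex hull. Then $\dim S\ge j$.*

**Proof.** (a) The $k$-dimensional Hausdorff content of a set is the infimum of $\sum r_i^k$ over its covers by balls of radii $r_i$. We use the following theorem (Liokumovich et al. (2022); Papasoglu (2020), Theorem 2.3). There is $\epsilon_k>0$ such that, if every ball of radius $\delta$ in a compact metric space has content at most $\epsilon_k\delta^k$, then the width $U_{k-1}$ of that space is at most $\delta$.

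Some ball of radius $\delta$ in $S$, with center $a_0$, thus has content exceeding $\epsilon_k\delta^k$. Put $\tau=\min(1,15^{-k}\epsilon_k)$. Suppose this ball lay within $\tau\delta$ of an affine subspace through $a_0$ of dimension less than $k$. It could then be covered by at most $(3/\tau)^{k-1}$ balls of radius $5\tau\delta$, and its content would be at most $\epsilon_k\delta^k$. This is impossible, so we can choose $a_1,\dots,a_k$ successively as in the fact above.

(b) We use the iteration of Michael (1959). The disc contains a $j$-dimensional cube $\Sigma$ of side $\gamma'\delta$, where $0<\gamma'\le1$ depends only on $j$ and $\gamma$. Take $\delta$ so small that $\kappa(t)<t/4$ for $0<t\le\delta$, and $\kappa(\delta)<\sigma_0:=\gamma'\delta/8$. Put $\sigma_i=2^{-i}\sigma_0$, and let $f_0$ be the identity on $\Sigma$.

Suppose $f_i$ is continuous and $d(f_i,S)<\sigma_i$. Cover $f_i(\Sigma)$ by finitely many open balls of radius $\sigma_i$ with centers in $S$. Let $f_{i+1}(z)$ be the average of these centers, weighted by a subordinate partition of unity evaluated at $f_i(z)$. Then

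$$\|f_{i+1}-f_i\|<\sigma_i,\qquad d(f_{i+1},S)\le\kappa(2\sigma_i)<\sigma_{i+1}.$$

The limit is a continuous map $f:\Sigma\to S$ which moves points by at most $2\sigma_0$.

If $\dim S<j$, then $S$ has a finite open cover of mesh less than $\sigma_0$ and multiplicity at most $j$. The inverse images under $f$ have diameter at most $5\sigma_0$, so none meets two opposite faces of $\Sigma$. This contradicts Lebesgue's covering theorem. ∎

Let $a_n$ be root densities, with $n$ running through any sequence tending to infinity. Call a bounded sequence $v_n\in L_2(\mu)$ *light* if $\|v_n-\psi_na_n\|\to0$ for some functions $\psi_n$ with $\sup|\psi_n|=o(\sqrt n)$. Linear combinations of finitely many light sequences, with bounded coefficients, are light.

If $v_n=2\sqrt n(x_n-a_n)$ for root densities $x_n$, then $\langle v_n,a_n\rangle=-\|v_n\|^2/(4\sqrt n)\to0$. In that case we may, and do, center $\psi_n$ under $P_{a_n}$.

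For $a\in S$ and fixed $L$, define

$$K_n(a)=\{2\sqrt n(a'-a):a'\in S,\ \sqrt n\|a'-a\|\le L\}.$$

**Proposition 4.** (a) *Under* (G), *if $a_n,a_n'\in S$ and $2\sqrt n(a_n'-a_n)$ is bounded, then it is light.*

(b) *If $x_n$ are root densities and $v_n=2\sqrt n(x_n-a_n)$ is light, then under $P_{a_n}^n$,*

$$\log\frac{dP_{x_n}^n}{dP_{a_n}^n}=n^{-1/2}\sum_{i=1}^n\psi_n(X_i)-\frac{\|v_n\|^2}2+o_p(1).$$

*Suppose finitely many such sequences are indexed by Euclidean vectors $u$, and $\langle v_{nu},v_{nu'}\rangle\to u\cdot u'$. Then the experiments $\{P_{x_{nu}}^n\}$ converge to $\{N(u,I)\}$ in Le Cam distance.*

(c) *Assume* (G), *and let $F_n(a)\subset K_n(a)$ be compact. Suppose either that every $F_n(a)$ has at most $J$ points, or that* (C) *holds and $\dim S\le J$. Then there are $\epsilon_n\to0$ with the following property for all large $n$ and all $a\in S$. There exist $j\le J$ and functions $\psi_1,\dots,\psi_j$, bounded by $\epsilon_n\sqrt n$, with mean zero and identity covariance under $P_a$, such that $F_n(a)$ lies within $\epsilon_n$ of the span of $\psi_1a,\dots,\psi_ja$.*

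**Proof.** (a) Clip $a_n'$ to the interval $[a_n/(1+\epsilon),(1+\epsilon)a_n]$. By (G), this changes it by $o(n^{-1/2})$ in norm. The clipped function differs from $a_n$ by at most $\epsilon a_n$. Let $\epsilon$ tend to zero sufficiently slowly.

(b) The density $(1+n^{-1/2}\psi_n)a_n^2$ is at Hellinger distance $o(n^{-1/2})$ from $P_{x_n}$. The corresponding product measures therefore merge in variation. Expansion of the logarithm and Lindeberg's theorem give the stated expansion and the joint limits of the likelihood ratios. For finite parameter sets, this implies convergence in Le Cam distance (Le Cam (1986)).

(c) It suffices to construct the functions along a subsequence of any given sequence $(n,a_n)$. Choose $v_{n1},\dots,v_{n,J+1}\in F_n(a_n)$ successively, each as far as possible from the linear span of its predecessors. Pass to a subsequence on which these distances converge, and let $j$ be the number of positive limits.

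Then $j\le J$. This is immediate under the first hypothesis. Under the second, $j=J+1$ would contradict Proposition 3(b), applied to the simplices with vertices $a_n$ and $a_n+v_{ni}/(2\sqrt n)$.

The set $F_n(a_n)$ lies within $o(1)$ of the span of $v_{n1},\dots,v_{nj}$. By (a), these vectors can be replaced, with error $o(1)$, by vectors $\psi a_n$ with $\psi$ centered and $\sup|\psi|=o(\sqrt n)$. Their Gram matrix is bounded away from singularity, so orthonormalization preserves these properties. ∎

Convergence in Le Cam distance will be used in the usual way. Bayes risks in the two experiments differ by $o(1)$ for uniformly bounded losses, even when the losses and action spaces depend on $n$.

The last proposition is a standard consequence of the construction of Birgé (2006), with the test function of Baraud and Birgé (2018). Let $a_Q$ denote a point of $S$ nearest to $Q$.

**Proposition 5.** *Under* (D), *there are $M,c>0$ and, for each sample size $m$, an estimator $\tilde a$ with finitely many values, such that*

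$$Q^m\{\sqrt m\|\tilde a-a_Q\|>t\}\le Me^{-ct^2}$$

*for all $b\ge0$, $Q\in B_m(b)$ and $t\ge4b+5$.*

**Proof.** For $a,a'\in S$, put $\Delta=\|a-a'\|$ and $\psi=(a'-a)/(a'+a)$, with $0/0=0$. Say that $a'$ *beats* $a$ if $\sum\psi(X_i)\ge0$. Write $(dQ)^{1/2}=(a+a')/2+h$. If $d(Q,a)\le\Delta/4$, then

$$\int\psi\,dQ\le\langle a'-a,h\rangle+\|h\|^2=d^2(Q,a)-\Delta^2/4\le-3\Delta^2/16,$$

and $\int\psi^2dQ\le(\Delta/2+\|h\|)^2\le2\Delta^2$. By Bernstein's inequality, $a'$ beats $a$ with probability at most $e^{-c'm\Delta^2}$.

Take a maximal $m^{-1/2}$-separated subset of $S$. Let $\tilde a$ minimize, over this set, the greatest distance to a point of the set which beats it. Choose $a$ in the set within $m^{-1/2}$ of $a_Q$.

One of $a,\tilde a$ beats the other. Hence $\sqrt m\|\tilde a-a\|>t-1$ implies that $a$ is beaten by a point farther than $(t-1)/\sqrt m$ from it. Sum the preceding bound over those points, using (D). ∎

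## 4. Proofs of the main results

**Proof of Theorem 1.** Suppose the assertion is false. Then there is a sequence of models, sample sizes and radii along which

$$b\to\infty,\qquad b^2/n\to0,\qquad\sqrt n\,U_{k-1}(S)\to\infty,\qquad\Gamma<k/4-\epsilon.$$

Choose $L\to\infty$ so slowly that $L^6\le b$ and $L<\sqrt n\,U_{k-1}(S)$. Apply (3.4) with $L^{-2}$ as its parameter $\epsilon$, and bound its last term by (3.3). This gives, eventually,

$$\sqrt n\,\kappa(L/\sqrt n)\le2+48\Gamma+\max\{7\sqrt\Gamma,32L^5/b\}\le M, \tag{4.1}$$

where $M$ depends only on $k$.

By Proposition 3(a), the convex hull of a subset of $S$ of diameter at most $L/\sqrt n$ contains a disc

$$y_u=z+\frac1{2\sqrt n}\sum_{i=1}^ku_ig_i,\qquad|u|\le c_kL, \tag{4.2}$$

with $g_1,\dots,g_k$ orthonormal. Use the same formula to define $y_u$ for all $u\in\mathbb R^k$.

Points of the disc are nonnegative, lie within $M/\sqrt n$ of $S$, and satisfy $1-L^2/n\le\|y_u\|^2\le1$. The root densities $x_u=y_u/\|y_u\|$ therefore differ from $y_u$ by $o(n^{-1/2})$, and $(x_u,x_u)$ is eventually an $(n,b)$-pair.

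Nonnegativity of the disc also gives

$$|g_i|\le2\sqrt n\,z/(c_kL).$$

Thus $2\sqrt n(x_u-x_0)$ is light for each fixed $u$. By Proposition 4(b), finite subfamilies of $\{P_{x_u}^n\}$ converge to the experiment $\{N(u,I)\}$. Condition (G) has not been assumed here.

Put $f_n(u)=4n\,d^2(y_u,S)$. The functions $f_n^{1/2}$ are 1-Lipschitz and are bounded by $2M$ on $|u|\le c_kL$. Along a subsequence, $f_n$ converges locally uniformly to a continuous function $f$ with $0\le f\le4M^2$.

Give $u$ a prior with finite support, and use the loss $4n\,r(T,x_u)$. We may confine $T$ to the points of $S$ within $M'/\sqrt n$ of $z$, for a constant $M'$ depending on the prior. Indeed, more distant points are worse, for every $u$ in the support, than a point of $S$ nearest to $z$. The loss is then uniformly bounded and equals

$$4n\|T-y_u\|^2-f(u)+o(1).$$

Its Bayes risk may consequently be computed in the Gaussian experiment, with error $o(1)$.

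Let $\hat u$ be the posterior mean in that experiment. Since $y_u$ is affine in $u$, every rule $T$ with values in $S$ satisfies

$$4nE\|T-y_u\|^2=E|u-\hat u|^2+4nE\|T-y_{\hat u}\|^2\ge E|u-\hat u|^2+Ef_n(\hat u).$$

By (3.2), along the subsequence,

$$\liminf4\Gamma\ge E|u-\hat u|^2+Ef(\hat u)-Ef(u). \tag{4.3}$$

Let the finite priors converge weakly to $N(0,\tau^2I)$. The posterior means converge locally uniformly as functions of the observation, so $(u,\hat u)$ converges in distribution. By Fatou's lemma and boundedness of $f$, inequality (4.3) holds for the normal prior as well.

For that prior, $E|u-\hat u|^2=k\tau^2/(1+\tau^2)$, and $\hat u$ has distribution $N(0,\tau^4(1+\tau^2)^{-1}I)$. As $\tau\to\infty$, the variation distance between the laws of $u$ and $\hat u$ tends to zero. The right side of (4.3) therefore tends to $k$. This contradicts $\Gamma<k/4-\epsilon$. ∎

**Proof of Theorem 3.** We begin with the lower bound. For $k=0$ it follows from (3.1). Let $k\ge1$. By (C), we can choose $L\to\infty$ with $L^2=o(\sqrt n)$ and $\sqrt n\,\kappa(L/\sqrt n)\to0$. Construct the disc (4.2), and let $a_u\in S$ be nearest to $y_u$.

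Then $\|a_u-y_u\|=o(n^{-1/2})$, so finite subfamilies of $\{P_{a_u}^n\}$ again converge to $\{N(u,I)\}$. If $v$ is the vector with coordinates $2\sqrt n\langle T-z,g_i\rangle$, then

$$4n\,r(T,a_u)\ge(|v-u|-o(1))_+^2.$$

Apply (3.1) with $x=s=a_u$. For bounded $\ell$, the minimax theorem for a normal mean gives the lower bound $E\ell(b^2+\chi_k^2/4)$; see Hájek (1972) or Beran (1980), Proposition 1. Truncation and monotone convergence extend this to general $\ell$.

For the upper bound, fix an integer $L\ge2$. Compute the estimator $\tilde a$ of Proposition 5 from the first $m=\lceil n/L\rceil$ observations. The final estimator will have the form

$$T=\tilde a+t/(2\sqrt n),\qquad t\in K_n(\tilde a).$$

Write

$$\xi=4n\{d^2(T,Q)-d^2(Q,S)\}\ge0,\qquad\Omega=\{\sqrt n\|\tilde a-a_Q\|\le L\}.$$

Off $\Omega$, the variable $V=\sqrt m\|\tilde a-a_Q\|$ exceeds $\sqrt L$, and $\sqrt n\,d(T,Q)\le b+2V^2$. By Proposition 5, for each $b$ and each nonnegative nondecreasing $\phi$ of polynomial growth,

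$$\lim_{L\to\infty}\limsup_n\sup_{Q\in B_n(b)}E[\phi(\xi);\Omega^c]=0. \tag{4.4}$$

Now condition on the first subsample, with $\Omega$ occurring. Put $a=\tilde a$, $K=K_n(a)$ and $h=2\sqrt n((dQ)^{1/2}-a)$. Then $\|h\|\le2(L+b)$. All error terms below are uniform in $a$ and $Q$, for fixed $L$ and $b$.

Apply Proposition 4(c) with $F_n(a)=K$ and $J=k$. Let $g_i=\psi_ia$, and let $\Pi$ be the orthogonal projection onto their span. Define

$$Y=\sum_{i=1}^j\Big(\frac{\sqrt n}{n-m}\sum_{l>m}\psi_i(X_l)\Big)g_i,\qquad W=Y-\Pi h.$$

Since $|\psi_i|\le\epsilon_n\sqrt n$,

$$\Big|\sqrt n\int\psi_i\,dQ-\langle g_i,h\rangle\Big|\le\epsilon_n\|h\|^2/4,\qquad\|\psi_i(dQ)^{1/2}-g_i\|\le\epsilon_n\|h\|/2.$$

By Lindeberg's theorem, the coordinates of $W$ are uniformly asymptotically

$$N(0,\sigma_L^2I_j),\qquad\sigma_L^2=L/(L-1). \tag{4.5}$$

Their second moments are bounded.

Every point of $\operatorname{conv}K$ is within $o(1)$ of $K$. To see this, put $\zeta=2\sqrt n\,\kappa(2L/\sqrt n)$, which tends to zero by (C). Shrink the point toward $0\in K$ by the factor $1-\zeta/(2L)$. The result is within $\zeta$ of a point of $2\sqrt n(S-a)$, and that point has norm at most $2L$.

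It follows that every point of $K'=\operatorname{conv}\Pi K$ is within $o(1)$ of $K$. Let $t'$ be the projection of $Y$ on the compact convex set $K'$. Choose $t\in K$ within $o(1)$ of $t'$, measurably, by using a finite net.

The point $p=2\sqrt n(a_Q-a)$ belongs to $K$. The projection inequality $\langle t'-Y,t'-\Pi p\rangle\le0$ gives

$$\begin{aligned}\xi&=\|t-h\|^2-\|p-h\|^2\\&=\|t'-\Pi h\|^2-\|\Pi p-\Pi h\|^2+o(1)\\&\le2\langle W,t'-\Pi p\rangle-\|t'-\Pi p\|^2+o(1)\le\|W\|^2+o(1).\end{aligned}$$

On $\Omega$, the variable $\xi$ is also bounded by a constant depending on $L$ and $b$. Thus (4.4) and (4.5) show that, for continuous $\phi$ as above,

$$\limsup_{L\to\infty}\limsup_n\sup_{Q\in B_n(b)}E\phi(\xi)\le E\phi(\chi_k^2). \tag{4.6}$$

Consider the countable family consisting of the positive integer powers and the bounded nonnegative nondecreasing piecewise linear functions with rational vertices. Let $L=L_n\to\infty$ so slowly that the bound in (4.6) holds along $L_n$ for every member of this family and every integer $b$. This defines $T_n$.

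The powers give uniform integrability. Approximation then extends the bound to all the continuous $\phi$ under consideration, and inclusion of neighborhoods extends it to all $b$. Finally, take $\phi(\xi)=\ell(b^2+\xi/4)$ and use $nd^2(T_n,Q)\le b^2+\xi/4$. ∎

**Proof of Theorem 2.** Part (a) is Theorem 3 with $\ell$ the identity.

*Part* (c). If (G) fails, there are $\epsilon,\gamma\in(0,1]$ and $\delta_i\to0$ with $\nu(\delta_i,\epsilon)\ge\gamma\delta_i$. For $b>0$, put $L=b\gamma\sqrt\epsilon/4$ and $n_i=\lfloor L^2/\delta_i^2\rfloor$. Along $n_i$, the left side of (3.3) has lower limit at least $\gamma L$. The second term in the maximum is $\gamma L/2$. Hence

$$R(b)-b^2\ge(\gamma L/7)^2,$$

which is a positive constant times $b^2$. The upper bound under (D) follows from Proposition 5 with $m=n$.

*Part* (b), *lower bound.* Choose $\gamma\in(0,1]$ and $\delta_i\to0$ with $\kappa(\delta_i)\ge\gamma\delta_i$. For $b>0$, apply (3.4) with $\epsilon=\gamma^2/4$, $L=b\gamma/8$ and $n_i=\lfloor L^2/\delta_i^2\rfloor$. Its last term tends to zero by (G). Therefore

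$$48(R(b)-b^2)\ge\gamma^2b/16-1.$$

*Part* (b), *upper bound.* Use the same two-stage construction as in Theorem 3. This time let $F=F_n(a)$ be a maximal 1-separated subset of $K_n(a)$. By (D), its cardinality is bounded in terms of $L$, so Proposition 4(c) applies. Statements (4.4) and (4.5) remain valid. Choose $t\in F$ to minimize $\|\Pi t-Y\|$.

Work on $\Omega$. Let $p\in F$ be nearest to $h$, and put $\beta=2b+1$ and $\xi'=\|t-h\|^2-\|p-h\|^2$. Then

$$\|p-h\|\le\beta,\qquad\xi\le\xi'+4b+1,\qquad\xi'\le2\langle W,t-p\rangle+o(1).$$

If $\|t-p\|>4\beta$, the triangle inequality gives $\xi'\ge\|t-p\|^2/2$. In that case $\xi'\le4\langle W,t-p\rangle-\|t-p\|^2/2+o(1)$. Hence, in all cases,

$$\xi'\le2\max_{v\in F,\ \|v-p\|\le4\beta}\langle W,v-p\rangle+\sum_{v\in F}\Big(4\langle W,v-p\rangle-\tfrac12\|v-p\|^2\Big)_++o(1).$$

For fixed $L$, the right side is uniformly Lipschitz in $W$. By (4.5) and the bounded second moments, its expectation may be calculated with Gaussian $W$, up to $o(1)$.

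Here $\sigma_L^2\le2$. By (D) and Dudley's entropy bound, the expected maximum is at most

$$M_1\int_0^{4\beta}\{1+\log(4\beta/s)\}^{1/2}ds\le M_2\beta.$$

The expectation of the term indexed by $v$ in the sum is at most $M_3\|v-p\|\exp(-c\|v-p\|^2)$. By (D), these terms have a bounded sum. None of the constants depends on $L$ or $b$. Letting $L\to\infty$ and using (4.4) proves $R(b)\le b^2+M(1+b)$.

*Part* (d). Fix $N\ge16$. Since $S$ is compact and (D) fails, there are arbitrarily small $\delta$ for which a ball of radius $\delta$ contains $N$ points at mutual distances at least $\delta/2$. Take $n=\lfloor(\log N)/(8\delta^2)\rfloor$.

By Proposition 4, along a subsequence these points generate a Gaussian limit experiment with $|u|^2\le(\log N)/2$. Under the uniform prior, its mutual information is at most $(\log N)/4$. Fano's inequality bounds the error probability below by $1/2$. When the point nearest to $T$ is the wrong one, $T$ is at distance at least $\delta/4$ from the truth. Thus $R(0)\ge(\log N)/256$. Since $N$ is arbitrary and $R$ is nondecreasing, $R(b)=\infty$ for every $b$. ∎

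**Proof of the Corollary.** The hypothesis excludes cases (b), (c) and (d). Apply Proposition 4(c) with $F_n(a)=K_n(a)$, $J=k$, and $L$ tending to infinity sufficiently slowly. Every bounded sequence $2\sqrt n(a_n'-a_n)$ then equals $(t_n\cdot\psi_n)a_n+o(1)$ in $L_2(\mu)$. Proposition 4(b) gives (2.3). ∎

**Proof for Example 1.** The parametrization is bi-Lipschitz on $\Theta$, which gives (D). Uniformly as $|\theta'-\theta|\to0$,

$$a_{\theta'}-(1+\epsilon)a_\theta=-\epsilon\,a_{\theta-(\theta'-\theta)/\epsilon}+o(|\theta'-\theta|).$$

The first term on the right is nonpositive, so (G) holds.

If points $\theta_i$ have diameter $t$, then $\sum\lambda_ia_{\theta_i}$ differs from $a_{\sum\lambda_i\theta_i}$ by $o(t)$, uniformly over convex combinations. Thus (C) transfers between $S$ and $\Theta$. The sparse parameter set coincides near the origin with a closed nonconvex cone, and so violates (C). ∎

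**Proof for Example 2.** Put $D(t)=\|a_{\theta+t}-a_\theta\|^2$. The standard expansions (Ibragimov and Has'minskii (1981)) show that $D(t)$ is asymptotic to a constant times $t^\gamma$, $t^2\log(1/t)$ or $t^2$, according as $\gamma<2$, $\gamma=2$ or $\gamma>2$. Here $\gamma=1+2\alpha$ for the first family and $\gamma=\alpha$ for the second. Condition (D) follows.

If $\gamma\ge2$, then $D(st)/D(t)\to s^2$ uniformly for $|s|\le1$. For points $\theta_i$ with range $t$ and weighted mean $\bar\theta$,

$$\Big\|\sum\lambda_ia_{\theta_i}-a_{\bar\theta}\Big\|^2=\sum_i\lambda_iD(\theta_i-\bar\theta)-\tfrac12\sum_{i,j}\lambda_i\lambda_jD(\theta_i-\theta_j)=o(D(t)).$$

This proves (C).

If $\gamma<2$, every $a_\theta$ is at distance at least $(2^{-\gamma/2}+o(1))D(t)^{1/2}$ from one of $a_0,a_t$. Their midpoint is at distance $D(t)^{1/2}/2$ from both, so (C) fails.

In the first family, $|\log(a_{\theta+t}/a_\theta)|\le|t|^\alpha/2$, which gives (G). In the gamma family, for small $t$, this ratio lies between $(1+\epsilon)^{-1}$ and $1+\epsilon$ except within $O(t)$ of the endpoint. That region has probability $O(t^\alpha)$, while $a_{\theta+t}$ vanishes on a set whose $P_{a_\theta}$-probability is of order $t^\alpha$. Hence (G) holds exactly when $t^\alpha=o(D(t))$, that is, when $\alpha\ge2$. ∎

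**Proof for Example 3.** The parametrization is continuous and one-to-one, so $\dim S=k$. Let $J^*$ be the largest observed value of $J$. Project a corresponding $X$ onto $[0,1]^k$ to obtain $\hat\theta$. Each coordinate of $\hat\theta-\theta$ is at most $(4k)^{-J^*}$ in absolute value. Computing the overlap of the cubes gives

$$d^2(a_{\hat\theta},a_\theta)\le2\sum_{j\ge1}2^{-j}\min\{1,k(4k)^{j-J^*}\}\le6\cdot2^{-J^*}.$$

We may represent $J$ as $\lceil-\log_2U\rceil$ with $U$ uniform on $(0,1)$. Then $2^{-J^*}$ is at most the minimum of $n$ independent uniforms, whose expectation is $1/(n+1)$. Thus $R_n(0)\le6$. ∎
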